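# A Short Proof of the Excess Risk Bound for Compressive Linear Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kabán's bound on the expected excess risk of compressive least squares regression. The random matrix calculation in the original proof is replaced by differentiating one scalar identity twice, namely the formula for the fourth moment of a sum of independent variables. The argument needs no eigenvectors, multi-index sums or case analysis, and the entries of the projection need not be symmetric. We obtain the published bound, with its exact constants, whenever the excess kurtosis $\kappa$ of the entries is nonnegative. For every distribution with $\kappa<0$ we show that the published bound is false, and the same short proof gives a corrected one.

## 1 Introduction

Random projection is an inexpensive way to reduce the number of features in a regression problem. It lowers the variance of the least squares estimator and introduces a bias. Kabán [6] showed that, after projection to $k$ dimensions, this bias contributes $\mathcal O(1/k)$ to the expected excess risk, whatever the number of training points. Only four moments of the entries of the projection are involved.

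The statement is simple, but its proof evaluates a matrix expectation entry by entry, over several pages. How much of this calculation is needed? We show that it is enough to know the fourth moment of a single projected coordinate.

### 1.1 Preliminaries

We use the fixed design setting of [6]. The inputs are the columns of a non-random $d\times N$ matrix $X$, and the targets are

$$Y=X^Tw+\xi,\qquad \mathrm E[\xi]=0,\qquad \mathrm E[\xi\xi^T]=\gamma I_N .$$

Put $\Sigma=XX^T/N$, and write $\|v\|_M^2=v^TMv$ for any symmetric matrix $M$. The square loss of a vector $v\in\mathbb R^d$ is $L(v)=\frac1N\mathrm E\|Y-X^Tv\|^2$. Since the noise is centred,

$$L(v)-L(w)=\frac1N\|X^T(v-w)\|^2=\|v-w\|_\Sigma^2. \tag{1}$$

Thus $w$ minimises $L$. We do not assume that $\Sigma$ is invertible.

Let $R$ be a $k\times d$ random matrix independent of $\xi$. The compressive ordinary least squares (OLS) estimator $\hat w_R$ is any minimiser of $\|Y-X^TR^Tu\|^2$ over $u\in\mathbb R^k$. The loss in the compressed space is $L_R(u)=L(R^Tu)$, and the quantity to be bounded is the expected excess risk

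$$\mathcal E=\mathrm E_{R,Y}[L_R(\hat w_R)]-L(w).$$

### 1.2 Prior work and motivation

The early analyses of compressive OLS used the Johnson–Lindenstrauss lemma [9], at the cost of a factor $\log N$, or the restricted isometry property [3], at the cost of requiring sparse inputs. Kabán [6] avoided both by evaluating $\mathrm E[R^TR\Sigma R^TR]$ in the eigenbasis of $\Sigma$.

Thanei, Heinze and Meinshausen [14] sketch a proof for Gaussian $R$, omitting the moment calculation, and go on to refine the bound. Slawski [13] obtains different bounds, adapted to the spectrum of $\Sigma$, under embedding assumptions on $R$. The recent work of Lan and Yang [7] takes the Gaussian estimate from [6].

One can also deduce the bound from the variance formula for projected dot products of Li, Hastie and Church [8]. That formula contains the whole moment calculation, so quoting it only moves the work elsewhere. Our aim is to shorten the calculation itself.

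The tools we use have appeared before. The comparison vector $Rw$ is that of [9, 6], and the orthogonal decomposition of the risk is used in [13, 14]. Approximation by an average of independent unbiased vectors is Maurey's method [10], which Shah and Meinshausen [11] use for hashed regression. Recovering mixed moments by differentiation is a form of polarisation. We borrow it from independent component analysis, where the Hessian of the fourth cumulant is a known device [1, 5]. The contribution here is the proof obtained by combining these tools, together with the correction for negative kurtosis.

## 2 Main Result

Write $\kappa_+=\max(\kappa,0)$.

**Theorem 1 (Kabán's bound, corrected for negative kurtosis).** *Let the entries of $R$ be i.i.d. with mean $0$, variance $1/k$ and finite excess kurtosis $\kappa=k^2\,\mathrm E[R_{11}^4]-3$. Then*

$$\mathcal E\;\leqslant\;\gamma\frac kN+\frac1k\Big(\|w\|_\Sigma^2+\mathrm{Tr}(\Sigma)\|w\|^2+\kappa\sum_{i=1}^d\Sigma_{ii}w_i^2\Big), \tag{2}$$

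*and consequently*

$$\mathcal E\;\leqslant\;\gamma\frac kN+\frac1k\,\|w\|^2_{\Sigma+(1+\kappa_+)\mathrm{Tr}(\Sigma)I_d}. \tag{3}$$

Theorem 1 of [6] states (3) with $\kappa$ in place of $\kappa_+$, under the additional assumptions that the entries are symmetric and $k<\min(d,N)$. So for $\kappa\geqslant0$, eq. (3) is exactly the published inequality, and eq. (2) sharpens it.

For $\kappa<0$ a correction is unavoidable. For instance, random signs have $\kappa=-2$. With $\Sigma=I_d$ and $d\geqslant2$, the published bound then reads $\gamma k/N-(d-1)\|w\|^2/k$. This is negative for large $w$, whereas $\mathcal E\geqslant 0$ by (1). In Section 4.1 we show that it fails for every distribution with $\kappa<0$.

## 3 Proof of Theorem 1

**Step 1: Projection.** Let $P$ be the orthogonal projector onto the column space of $X^TR^T$, so that $X^TR^T\hat w_R=PY$. By (1) and Pythagoras' theorem,

$$N\big(L_R(\hat w_R)-L(w)\big)=\|PY-X^Tw\|^2=\|P\xi\|^2+\|PX^Tw-X^Tw\|^2 .$$

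Given $R$, the first term has expectation $\gamma\,\mathrm{Tr}(P)\leqslant\gamma k$. The second is the squared distance from $X^Tw$ to a subspace that contains $X^TR^TRw$. Hence

$$\mathcal E\leqslant\gamma\frac kN+\mathrm E\|R^TRw-w\|_\Sigma^2. \tag{4}$$

**Step 2: Averaging.** Let $r^T$ be a row of $\sqrt k\,R$. The vector $R^TRw$ is the average of $k$ independent copies of $z=(r^Tw)\,r$, and $\mathrm E[z]=w$ because $\mathrm E[rr^T]=I_d$. Therefore

$$\mathrm E\|R^TRw-w\|_\Sigma^2=\frac1k\,\mathrm{Tr}\Big(\Sigma\big(\mathrm E[zz^T]-ww^T\big)\Big). \tag{5}$$

The matrix $\mathrm E[zz^T]$ is supplied by the next lemma, which we prove in Section 3.1.

**Lemma 1.** *Let $r\in\mathbb R^d$ have independent coordinates with mean $0$, variance $1$ and fourth moment $3+\kappa$. For every $v\in\mathbb R^d$,*

$$\mathrm E[(r^Tv)^2\,rr^T]=\|v\|^2I_d+2vv^T+\kappa\,\mathrm{Diag}(v_1^2,\dots,v_d^2).$$

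Substituting this into (5), with $v=w$, gives

$$\mathrm E\|R^TRw-w\|_\Sigma^2=\frac1k\Big(\|w\|_\Sigma^2+\mathrm{Tr}(\Sigma)\|w\|^2+\kappa\sum_{i=1}^d\Sigma_{ii}w_i^2\Big). \tag{6}$$

Eqs. (4) and (6) prove (2). Eq. (3) follows since $0\leqslant\sum_i\Sigma_{ii}w_i^2\leqslant\mathrm{Tr}(\Sigma)\|w\|^2$. ■

### 3.1 Proof of Lemma 1

For independent centred variables $A,B$ with finite fourth moments, the binomial theorem gives

$$\mathrm E[(A+B)^4]=\mathrm E[A^4]+6\,\mathrm E[A^2]\,\mathrm E[B^2]+\mathrm E[B^4].$$

The expression $3(\mathrm E[A^2]+\mathrm E[B^2])^2$ has the same cross term, so the quantity $\mathrm E[A^4]-3\,\mathrm E[A^2]^2$ is additive over independent centred summands. Its value at $v_ir_i$ is $\kappa v_i^4$. Thus

$$\mathrm E[(r^Tv)^4]=3\|v\|^4+\kappa\sum_{i=1}^d v_i^4. \tag{7}$$

Both sides are polynomials in $v$, so we may differentiate under the expectation. Taking Hessians,

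$$12\,\mathrm E[(r^Tv)^2\,rr^T]=12\|v\|^2I_d+24\,vv^T+12\kappa\,\mathrm{Diag}(v_1^2,\dots,v_d^2).$$

Divide by 12. ■

## 4 Discussion

The proof of Theorem 1 is complete, and uses nothing from this section.

### 4.1 On entries of $R$ with negative kurtosis

It is suggested in [6], and repeated in [4], that negative kurtosis tightens the bound. Eq. (2) confirms a gain of $|\kappa|\sum_i\Sigma_{ii}w_i^2/k$. The larger gain $|\kappa|\,\mathrm{Tr}(\Sigma)\|w\|^2/k$ claimed in [6] is impossible, because no distribution of the entries brings the coefficient of the trace below one. The following result concerns the risk itself, so no other method of proof could avoid the correction.

**Theorem 2.** *Fix a distribution with mean $0$ and variance $1$ for the i.i.d. entries of $\sqrt k\,R$. Fix also $\gamma\geqslant0$ and $c<1$. There exist $k<d=N$, an invertible $X$ and a vector $w$ such that*

$$\mathcal E>\gamma\frac kN+\frac1k\,\|w\|^2_{\Sigma+c\,\mathrm{Tr}(\Sigma)I_d}. \tag{8}$$

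Taking $c=1+\kappa$ refutes the published bound whenever $\kappa<0$.

**Proof of Theorem 2.** Choose $k$ so large that $s=k^{-1/2}$ satisfies

$$\frac1{1+s}>s+c(1+s). \tag{9}$$

For $m\geqslant k$ and $t>0$, set

$$d=N=m+1,\qquad \Sigma=\mathrm{Diag}(s,\tfrac1m,\dots,\tfrac1m),\qquad X=\sqrt N\,\Sigma^{1/2},\qquad w=te_1 .$$

The right side of (8) is then $\gamma k/N+t^2\big(s+c(1+s)\big)/k$.

Write $\sqrt k\,R=[\,g\;\;G\,]$, where $g$ is the first column, and let $\theta_m=\min\{1,\lambda_{\min}(GG^T/m)\}$. This variable lies in $[0,1]$ and is independent of $g$. As $m\to\infty$, the law of large numbers gives $GG^T/m\to I_k$ in probability, so $\mathrm E[\theta_m]\to1$.

Every vector in the range of $R^T$ has the form $v=t\sqrt k\,R^Tu$, and

$$\frac{\|v-w\|_\Sigma^2}{t^2}=s(1-g^Tu)^2+\frac{\|G^Tu\|^2}{m}\;\geqslant\;\theta_m\big(s(1-g^Tu)^2+\|u\|^2\big)\;\geqslant\;\frac{\theta_m}{1/s+\|g\|^2}.$$

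The last step is the Cauchy–Schwarz inequality applied to $1=(1-g^Tu)+g^Tu$. Now take $v=R^T\hat w_R$. Using (1), independence, Jensen's inequality and $\mathrm E\|g\|^2=k$, we get

$$\mathcal E\geqslant\frac{t^2\,\mathrm E[\theta_m]}{1/s+k}=\frac{t^2}{k}\cdot\frac{\mathrm E[\theta_m]}{1+s}.$$

By (9) we can fix $m$ with $\mathrm E[\theta_m]/(1+s)>s+c(1+s)$. Then (8) holds for all large enough $t$. ■

### 4.2 Comparison with previous proofs

**The original proof.** In [6], $R$ is first rotated into the eigenbasis of $\Sigma$. In general this destroys the independence within each row. Six cases are then considered for the off-diagonal entries of the matrix expectation, and two fourfold sums are evaluated for the diagonal entries. In our proof, eq. (5) removes both $k$ and $\Sigma$ from the moment problem, and eq. (7) solves what remains.

Our proof also corrects the matrix formula of [6]. Since (6) holds for every $w$, and $\mathrm E[R^TR]=I_d$,

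$$\mathrm E[R^TR\Sigma R^TR]=\Sigma+\frac1k\Big(\Sigma+\mathrm{Tr}(\Sigma)I_d+\kappa\,\mathrm{Diag}(\Sigma_{11},\dots,\Sigma_{dd})\Big). \tag{10}$$

In Lemma 2 of [6], $\kappa$ instead multiplies the diagonal matrix with $j$-th entry $\sum_{i,a}\lambda_iU_{ai}^2U_{aj}^2$, where $\Sigma=U\,\mathrm{Diag}(\lambda_i)\,U^T$. The two agree when $U=I_d$, but not in general. For $\Sigma=uu^T$ with $u=(2,1)^T/\sqrt5$, the entries in [6] are $17/25$ and $8/25$, while those in (10) are $4/5$ and $1/5$. The failure of the risk bound for $\kappa<0$ has a separate cause: just before eq. (22) of [6], a matrix inequality is multiplied by $\kappa$ without regard to its sign.

**The route through dot products.** The shortest alternative we know combines Step 1 with the formula of [8],

$$\mathrm{Var}\big((Rx)^T(Rw)\big)=\frac1k\Big((x^Tw)^2+\|x\|^2\|w\|^2+\kappa\sum_i x_i^2w_i^2\Big),$$

or with the general covariance formula for quadratic forms [2, eq. (9.8.6)]. The displayed formula is equivalent to (6), so we claim no novelty for that identity or for Lemma 1.

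The usual derivation of these formulas expands a product of four linear forms. It sorts the moments $\mathrm E[r_ir_jr_ar_b]$ according to which indices coincide, and completes the resulting restricted sums by adding and subtracting diagonal terms. A recent direct expansion, for $\Sigma=I_d$, is in [12, Lemma 9]. Section 3.1 needs none of these steps. Its only expansion is that of $(A+B)^4$, and the product rule produces the mixed terms with the right multiplicities.

The argument also explains the form of the result. The excess kurtosis appears because the fourth cumulant is additive. Symmetry is unnecessary because each third moment in the binomial expansion is multiplied by a zero mean.

## 5 Conclusions

The excess risk bound for compressive OLS follows from Pythagoras' theorem, the variance of an average, and the Hessian of the scalar identity (7). This proves Kabán's theorem as stated for all $\kappa\geqslant0$, without the symmetry assumption. For $\kappa<0$ the stated coefficient $1+\kappa$ of the trace is too small. The same proof gives the coefficient $1$, and Theorem 2 shows that this cannot be lowered.
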